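# A SHARP QUERY THRESHOLD FOR IMPORTANCE SAMPLING UNDER PARTIAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the tail probability of an unknown function of a sum of $n$ light-tailed i.i.d. variables with a known, regular density. The function has slope between two known positive constants and is observed through a noisy black box. Lam (2012) obtained worst-case relative mean square error $O(\sqrt n/m+n/t)$ from $t\gg n$ black-box queries and $m$ simulation runs. For noise with a uniform exponential moment, we replace the term $n/t$ by $(1+o(1))V/(t-\kappa\log n)$ whenever $t\ge(\kappa+\varepsilon)\log n$. Here $V$ is explicit and $\kappa$ depends only on the ratio of the slope bounds. Under Gaussian noise, both constants are optimal among all adaptive randomized procedures, and with $(\kappa-\varepsilon)\log n$ queries no procedure asymptotically improves on reporting zero. The constant $\kappa$ is the value of a search game. We locate it within a factor of two but do not obtain a closed form.

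## 1 INTRODUCTION

An importance sampler for a rare event must be tuned to that event, and a small tuning error can be very costly. When part of the model is available only through simulation, some of the budget must go to learning it. This paper determines how much, in the model introduced by Lam (2012). The target is

$$P(\mu(S_n)>cn),\qquad S_n=U_1+\dots+U_n, \tag{1}$$

where $c>0$ and the $U_i$ are i.i.d. with mean zero and known law. The *mean function* $\mu$ is unknown. A query at a point $X_j$ returns $Y_j=\mu(X_j)+Z_j(X_j)$.

**Assumption 1** The function $\mu$ is differentiable, $\mu(0)=0$, and $\gamma_1\le\mu'\le\gamma_2$ for known constants $0<\gamma_1<\gamma_2$.

Write $\Sigma$ for this class and $r=\gamma_1/\gamma_2$. The solution $\xi_n$ of $\mu(\xi_n)=cn$ lies in $J_n=[m_1n,m_2n]$, where $m_1=c/\gamma_2$ and $m_2=c/\gamma_1$. Thus (1) equals $p_n(\xi_n)$, with $p_n(x)=P(S_n>x)$.

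Lam estimates $\xi_n$ by $t$ Robbins-Monro steps and then draws $m$ exponentially tilted samples. His Theorem 1 bounds the worst-case relative mean square error by $O(\sqrt n/m+n/t)$, for $t$ superlinear and subexponential in $n$. He lists information-theoretic lower bounds as a direction for further work.

We give an upper bound and, for Gaussian noise, a lower bound with the same leading constants. In the Gaussian case, the least number of queries that achieves relative mean square error $\delta\le\delta_0<1$ is

$$(1+o(1))\left(\kappa\log n+V/\delta\right)\qquad(n\to\infty).$$

Lam's bound calls for order $n/\delta$ queries.

Several ingredients are known. For the squared error of a root, the step sizes in our last phase go back to Dvoretzky (1956). Multistage methods forget their initial error after logarithmically many steps (Ghadimi and Lan 2013; Aybat et al. 2019). Efficient leading terms appear in Li et al. (2020) and Yu, Banerjee, and Ritov (2025). So the orders $\log n$ and $1/t$ are to be expected. To our knowledge, these works do not identify the optimal length of the initial phase. Their losses also differ from ours, which grows exponentially when the root is underestimated.

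Deterministic search under slope bounds was studied by Chernous'ko (1968). Gal and Miranker (1977) showed that with exact values the best contraction per query is $(1-r)/2$. Wang, Chen, and Xia (2026) treat deterministic search for concave functions. Altschuler and Parrilo (2024) showed that random step sizes contract at rate $(1-\sqrt r)/(1+\sqrt r)$, which is faster than $(1-r)/2$ when $r$ is large. The deterministic theory therefore does not settle our problem. Our main contribution is to show that randomized search has a sharp threshold, that the threshold survives noise, and that queries made before it contribute nothing to the final accuracy, to leading order.

On the simulation side, Glasserman and Juneja (2008) handle a range of levels by mixtures, and He et al. (2021) use importance sampling inside root finding. For a known level, the factor $\sqrt n$ can be removed by state-dependent sampling (Blanchet, Leder, and Glynn 2009) or by sampling a Fourier integral (Dey, Juneja, and Agarwal 2012). We use a simple version of the latter and claim no novelty for it.

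**Assumptions on the summands.** Let $\psi(\theta)=\log Ee^{\theta U_1}$.

**Assumption 2** $\psi$ is finite near $0$, and $\psi'(\theta)\to\infty$ as $\theta$ increases to the right end of its domain.

**Assumption 3** The characteristic function of $U_1$ is integrable.

**Assumption on the noise.**

**Assumption 4** The $Z_j(\cdot)$ are i.i.d. jointly measurable random functions. For some $\sigma,h,c_1>0$ and all $x$, we have $EZ_j(x)=0$, $EZ_j(x)^2\le\sigma^2$ and $Ee^{h|Z_j(x)|}\le c_1$.

These are Lam's model assumptions, with the normalizations $\mu(0)=0$ and $EZ_j(x)=0$ made explicit. Our procedure does not use $\sigma$, $h$ or $c_1$. By *Gaussian noise* we mean that $Z_j(x)=Z_j$ with $Z_j$ i.i.d. $N(0,\sigma^2)$.

Section 2 gives the criterion and the procedure, Section 3 the results, and Section 4 some open questions. Section 5 contains the proofs.

## 2 EFFICIENCY CRITERION AND TWO-STAGE PROCEDURE

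**Definition 1** A *$t$-query procedure* draws a random seed and makes $t$ queries, each a measurable function of the seed and the earlier responses. It outputs a measurable function $\hat p$ of the seed and all responses. Its risk is

$$\mathcal R(\hat p)=\sup_{\mu\in\Sigma}\frac{E(\hat p-p_n(\xi_n))^2}{p_n(\xi_n)^2}.$$

The seed includes all simulation of the $U_i$, so computation is unrestricted. The estimator $\hat p=0$ has risk $1$.

For $q>0$ let $\theta(q)$ solve $\psi'(\theta)=q$. Our first constant is

$$V=\theta_*^2\sigma^2/\gamma_1^2,\qquad\theta_*=\theta(m_2).$$

The second constant comes from a noiseless game. Let $\mathcal G$ be the set of functions on $\mathbb R$ whose chord slopes all lie in $[\gamma_1,\gamma_2]$. For $f\in\mathcal G$ with root $z=z(f)$, put

$$N_i(x)=x-f(x)/\gamma_i\quad(i=1,2),\qquad e_f(x)=\min_i|N_i(x)-z|.$$

We call $N_1(x)$ and $N_2(x)$ the *Newton points* of $x$. The map $N_1$ is nonincreasing, $N_2$ is nondecreasing, and both fix $z$. Hence $z$ lies between the Newton points, and $e_f(x)$ is nondecreasing as $x$ moves away from $z$. Also $e_f(x)\le|x-z|$.

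Let $\mathcal F$ consist of those $f\in\mathcal G$ that have their root in $[-1,1]$ and slope $\gamma_1$ outside $[-1,1]$. It is compact in the uniform metric. For an integer $\ell\ge2$, put $w=e^{-\ell}$ and $k=\ell^2$.

**Definition 2** A *rule* chooses $x_1,\dots,x_k\in[-1,1]$ from a random seed and the earlier responses. Suppose its $j$th query is answered by $g_j(x_j)$, for Borel functions $g_j$. The rule $A$ is *stable* if there is $C_A<\infty$ such that changing the $g_j$ by at most $\delta$ uniformly changes the law of $(x_1,\dots,x_k)$ by at most $C_A\delta$ in total variation.

When all queries are answered by $f\in\mathcal F$, let $T=k\wedge\min\{j:e_f(x_j)<w\}$. Define

$$G(\ell)=\inf_{A\text{ stable}}\ \sup_{f\in\mathcal F}E_fT,\qquad\kappa=\liminf_{\ell\to\infty}\frac{G(\ell)}{\ell}. \tag{2}$$

Dividing $f$ by $\gamma_2$ shows that $\kappa$ depends only on $r$.

Our procedure has a parameter $\eta\in(0,1)$.

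**Stage 1a (search and check).** If $t>\log^2n$, set $X=m_1n$ and $D=n$. Otherwise set $D=n^\eta$, and spend $\lfloor(\kappa+\eta)\log n\rfloor$ queries on the search of Theorem 3 below to obtain $X\in J_n$. In this second case, query once more at $X$. If the response differs from $cn$ by more than $2\gamma_2D$, stop and output $\hat p=0$.

**Stage 1b (refinement).** Let $s_0=\lceil r^{-1}\log D\rceil$, and let $s_0+s$ be the number of queries left. Renumber them from $1$, set $X_1=X$, and iterate

$$X_{j+1}=\Pi\big(X_j-a_j(Y_j-cn)\big),\qquad a_j=\frac1{\gamma_2+\gamma_1(j-s_0)_+},$$

where $\Pi$ is the projection onto $J_n$. Put $\hat\xi=X_{s_0+s+1}$.

**Stage 2 (importance sampling).** Let $x=\hat\xi$, $q=x/n$ and $\theta=\theta(q)$. Output the mean of $m$ independent copies of one of two estimators.

- *Tilting*, for which we set $v_n=\sqrt n$. Draw the $U_i$ from their law tilted by $\theta$, and return $e^{n\psi(\theta)-\theta S_n}1\{S_n>x\}$.
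- *Fourier sampling*, for which we set $v_n=1$. Draw $y$ from the density $g_n(y)=\sqrt n/(\pi(1+ny^2))$, and return

$$\frac{e^{n\psi(\theta)-\theta x}}{2\pi}\operatorname{Re}\frac{\varphi_q(y)^n}{(\theta+iy)g_n(y)},\qquad\varphi_q(y)=e^{-\psi(\theta)-iyq}\,Ee^{(\theta+iy)U_1}.$$

The check in Stage 1a is needed because a failed search could overestimate (1) by an exponential factor. Reporting zero costs only $1$.

## 3 MAIN RESULTS

### 3.1 Matching Bounds on the Relative Mean Square Error

**Theorem 1** Suppose Assumptions 1–4 hold and fix $\varepsilon\in(0,1)$. There are $\eta$, $C$ and $n_0$, not depending on $t$ or $m$, such that the following hold for $n\ge n_0$.

(a) If $t\ge(\kappa+\varepsilon)\log n$ and $m\ge1$, the two-stage procedure satisfies

$$\mathcal R(\hat p)\le\frac{(1+\varepsilon)V}{t-\kappa\log n}+\frac{Cv_n}{m}.$$

(b) If the noise is Gaussian and $t\ge(\kappa+\varepsilon)\log n$, every $t$-query procedure satisfies

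$$\mathcal R(\hat p)\ge\frac{(1-\varepsilon)V}{t-\kappa\log n}.$$

(c) If the noise is Gaussian and $t\le(\kappa-\varepsilon)\log n$, every $t$-query procedure satisfies $\mathcal R(\hat p)\ge1-\varepsilon$.

There is no upper restriction on $t$. The next result shows that $0<\kappa<\infty$.

**Theorem 2** For every $r\in(0,1)$,

$$\log\frac{\max\{2,(1+\sqrt r)^2\}}{1-r}\ \le\ \frac1\kappa\ \le\ \inf_{M=2,3,\dots}\frac M{M-1}\log\Big(1+(M-1)\frac{1+r}{1-r}\Big). \tag{3}$$

Let $\kappa_0=1/\log(2/(1-r))$ be the deterministic constant of Gal and Miranker (1977). Taking $M=2$ gives $\kappa_0/2\le\kappa\le\kappa_0$. The inequality $\kappa<\kappa_0$ is strict for $r>3-2\sqrt2$. Taking $M$ large gives $\kappa\log(1/(1-r))\to1$ as $r\to1$.

The search that attains $\kappa$ uses a nearly optimal rule in (2), which we do not construct explicitly. Using the explicit rules of Section 5.4 instead, the same proof gives (a) with $1/\kappa$ replaced by the left side of (3).

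### 3.2 Optimal Allocation

**Corollary 1** Suppose Assumptions 1–3 hold and the noise is Gaussian. Let $t_n(\delta)$ be the least $t$ for which some $t$-query procedure has risk at most $\delta$. For each $\delta_0<1$, uniformly in $\delta\in(0,\delta_0]$,

$$\frac{t_n(\delta)}{\kappa\log n+V/\delta}\to1.$$

Now let a query cost $\gamma(n)$, let a Stage 2 sample cost $\lambda(n)$, and let the budget be $H\ge2(\kappa+\varepsilon)\gamma(n)\log n$. Reserve $(\kappa+\varepsilon)\log n$ queries. Split the remaining budget between the stages in the ratio $\sqrt{\gamma(n)}:\sqrt{v_n\lambda(n)}$. Ignoring rounding, Theorem 1(a) gives

$$\mathcal R(\hat p)=O\left(\frac{\big(\sqrt{\gamma(n)}+\sqrt{v_n\lambda(n)}\big)^2}{H}\right). \tag{4}$$

### 3.3 Comparison to Earlier Algorithms

The corresponding bound in Lam (2012) has $n\gamma(n)$ in place of $\gamma(n)$, and $v_n=\sqrt n$. Suppose that a query, the computation of $\theta(q)$ and an evaluation of $\varphi_q$ each have unit cost. Then an explicit search rule with Fourier sampling reaches risk $\delta$ at total cost $O(\log n+1/\delta)$. Lam's allocation costs $O(n^{3/2}/\delta)$. By Corollary 1, our order is optimal under Gaussian noise for $\delta\le\delta_0<1$.

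Parts (b) and (c) are not limited to two-stage schemes. They cover mixtures, cross-entropy methods and nested simulation, provided these access $\mu$ only through the noisy black box.

## 4 DISCUSSION: REMAINING QUESTIONS

We do not know the exact value of $\kappa$. Theorem 1 also leaves open the shape of the risk when $t-\kappa\log n=o(\log n)$. The lower bounds are proved for Gaussian noise. They thus apply to any noise class that contains it, but a particular known noise law may allow a smaller constant than $V$.

Our analysis relies on choosing where to query. It does not cover uncertainty in the law of the $U_i$, for which see Huang and Lam (2019) and Ahn et al. (2025).

## 5 PROOFS

Throughout, $C$ denotes constants that do not depend on $n$, $t$, $m$ or $\mu$.

### 5.1 Main Proof

We need two results on search. The first shows that the rate $\kappa$ can be attained with noise.

**Theorem 3** Suppose Assumptions 1 and 4 hold and $\eta\in(0,1)$. There are $\beta>0$ and a search that makes at most $(\kappa+\eta)\log n$ queries and returns $X\in J_n$ with $P(|X-\xi_n|>n^\eta)\le n^{-\beta}$, for all large $n$ and all $\mu\in\Sigma$.

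The second constructs mean functions that hide the fine position of $\xi_n$ until about $\kappa\log n$ queries have been made.

**Theorem 4** Let the noise be Gaussian and $0<\eta<\min(\kappa,m_2-m_1)$. For large $n$ there is a random element $\omega$ that determines a point $z_*$, a set $K$ and functions $\mu_u\in\mathcal G$, $|u|\le\log n$, with the following properties.

(i) $\mu_u(0)=0$, $\mu_u(z_*+u)=cn$, and $z_*+u\in[(m_2-\eta)n,m_2n]$.

(ii) The map $u\mapsto\mu_u(x)$ is piecewise linear and $\gamma_1$-Lipschitz. It is constant if $x\notin K$.

(iii) For every procedure run on $\mu_u$, the index $\tau$ of the first query in $K$ satisfies $P(\tau\le(\kappa-\eta)\log n)\le\eta$. This probability includes $\omega$.

By (ii), once $\omega$, the seed and the noises are fixed, $\tau$ and all earlier responses do not depend on $u$.

We also need two routine estimates. The first is of the type in Bahadur and Rao (1960).

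**Lemma 1** Under Assumptions 2 and 3, uniformly over $x\in J_n$,

$$-p_n'(x)/p_n(x)=\theta(x/n)+o(1).$$

For large $n$, both Stage 2 estimators are unbiased for $p_n(x)$ and have second moment at most $Cv_np_n(x)^2$.

**Lemma 2** Let $W=\hat\xi-\xi_n$ and $B=|X-\xi_n|/(rD)$. Under Assumptions 1 and 4, for large $s$ and conditionally on Stage 1a,

$$EW^2\le\frac{\sigma^2}{\gamma_1^2s}+\frac{B^2}{s^2},\qquad E\cosh(\sqrt s\,W)\le Ce^B.$$

*Proof of Theorem 1(a).* If $t\le\log^2n$, then $s\ge t-(\kappa+\eta+\eta/r)\log n-2$. Otherwise $s\ge t-r^{-1}\log n-1$. Since $t-\kappa\log n\ge\varepsilon\log n$, in both cases

$$\frac{s}{t-\kappa\log n}\ge1-\frac{\eta(1+1/r)}{\varepsilon}-o(1), \tag{5}$$

uniformly in $t$. In particular $s\to\infty$ when $\eta$ is small.

Let $\mathcal A$ be the event that Stage 1a does not stop the procedure. We claim that

$$P(\mathcal A^c)=o(1/t),\qquad E[e^B;\mathcal A]\le C. \tag{6}$$

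If $t>\log^2n$, then $\mathcal A$ is certain and $B\le m_2/r$. Otherwise, let $Z$ be the noise in the check. Stopping requires $|X-\xi_n|>D$ or $|Z|>\gamma_2D$. This has probability at most $n^{-\beta}+c_1e^{-h\gamma_2D}=o(\log^{-2}n)$. On $\mathcal A$ we have $\gamma_1|X-\xi_n|\le2\gamma_2D+|Z|$, so $B\le2/r^2+|Z|/(r\gamma_1D)$. As $D\to\infty$, Assumption 4 gives (6).

Put $\Delta=p_n(\hat\xi)/p_n(\xi_n)$ and $\bar\theta=\theta_*+\eta$. By Lemma 1, $|\log\Delta|\le\bar\theta|W|$. For real $y$ we have $(e^y-1)^2\le y^2+2|y|^3e^{2|y|}$. Hence, once $\sqrt s\ge4\bar\theta$,

$$(\Delta-1)^2\le\bar\theta^2W^2+Cs^{-3/2}\cosh(\sqrt s\,W).$$

Lemma 2 and (6) now give

$$E[(\Delta-1)^2;\mathcal A]\le\frac{\bar\theta^2\sigma^2}{\gamma_1^2s}+Cs^{-3/2},\qquad E[\Delta^2;\mathcal A]\le C.$$

By Lemma 1, the relative mean square error is at most

$$P(\mathcal A^c)+E[(\Delta-1)^2;\mathcal A]+\frac{Cv_n}mE[\Delta^2;\mathcal A].$$

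Use (5), choosing $\eta$ small and then $n$ large. □

*Proof of Theorem 1(b) and (c).* We may assume $\hat p\in[0,1]$. We first note that the risk bounds the relative mean square error at every $\mu\in\mathcal G$ with $\mu(0)=0$. Such a $\mu$ is a uniform limit of members of $\Sigma$: mollify it and subtract the value at $0$. Along this sequence $\xi_n$ converges. Since the noise is Gaussian, the law of the seed and responses converges in total variation. The errors therefore converge. So we may average over the functions of Theorem 4. Write $\Psi(u)=p_n(z_*+u)$.

For (c), take $\eta<\varepsilon$ and let $u$ be uniform on $[-\log n,\log n]$. Fix $\omega$, the seed and the noises, and suppose $\tau>t$. Then $\hat p$ does not depend on $u$. By Lemma 1, $-(\log\Psi)'\ge\theta(m_1)/2$. So the set of $u$ with $\hat p/\Psi(u)\in[\eta,2]$ has length at most $2\log(2/\eta)/\theta(m_1)$. Outside this set the relative squared error is at least $(1-\eta)^2$. Since $P(\tau>t)\ge1-\eta$, we get $\mathcal R(\hat p)\ge(1-\eta)^3(1-o(1))$. This proves (c).

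For (b) we use the van Trees inequality (Gill and Levit 1995), in the following form. Suppose the likelihood is absolutely continuous in $u$, with centered score and Fisher information $\mathcal I(u)$. Suppose the prior density is absolutely continuous on a compact interval, vanishes at its ends, and has information $\mathcal I_0$. Then, for absolutely continuous $\Psi$,

$$E(\hat p-\Psi(u))^2\ge\frac{(E\Psi'(u))^2}{E\mathcal I(u)+\mathcal I_0}.$$

Condition on $\omega$, and give $u$ the density $\eta^{-1}\cos^2(\pi u/(2\eta))$ on $[-\eta,\eta]$. Then $\mathcal I_0=\pi^2/\eta^2$. The score is the martingale sum $\sigma^{-2}\sum_jZ_j\,\partial_u\mu_u(X_j)$, with right derivatives at the kinks. By (ii),

$$\mathcal I(u)\le\gamma_1^2\sigma^{-2}E[(t-\tau+1)_+\mid\omega].$$

By (iii),

$$E(t-\tau+1)_+\le t+1-(1-\eta)(\kappa-\eta)\log n\le t-\kappa\log n+\eta(1+\kappa)\log n+1.$$

Let $\underline\theta=\theta(m_2-\eta)-\eta$, which is positive for small $\eta$. On $[-\eta,\eta]$ we have $\Psi(u)\le\Psi(-\eta)$, and Lemma 1 gives $-\Psi'(u)\ge\underline\theta e^{-2\eta\bar\theta}\Psi(-\eta)$. Apply the van Trees inequality, divide by $\Psi(-\eta)^2$, and average over $\omega$ using Jensen's inequality. This gives

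$$\mathcal R(\hat p)\ge\frac{\underline\theta^2e^{-4\eta\bar\theta}}{\gamma_1^2\sigma^{-2}\big(t-\kappa\log n+\eta(1+\kappa)\log n+1\big)+\pi^2/\eta^2}.$$

Since $t-\kappa\log n\ge\varepsilon\log n$, part (b) follows by taking $\eta$ small and then $n$ large. □

*Proof of Corollary 1.* Fix $\varepsilon<1-\delta_0$. Part (a), with a smaller tolerance and $m$ large, gives $t_n(\delta)\le\lceil(1+\varepsilon)(\kappa\log n+V/\delta)\rceil$. Part (c) gives $t_n(\delta)>(\kappa-\varepsilon)\log n$. Allow an optimal procedure $\lceil2\varepsilon\log n\rceil$ further queries, which it ignores. Then (b) applies and yields

$$t_n(\delta)+\lceil2\varepsilon\log n\rceil\ge\kappa\log n+(1-\varepsilon)V/\delta.$$

Let $\varepsilon\to0$. □

### 5.2 Proof of Theorem 3

Fix a small $\delta>0$. Choose a large $\ell$ with $G(\ell)\le(\kappa+\delta)\ell$, and a stable rule $A$ with $\sup_fE_fT\le G(\ell)+1$. Let $b=\lceil\sqrt\ell\,\rceil$.

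The search keeps a center $a$ and a radius $d$, initially $0$ and $m_2n$. It works in rounds until $d\le n^\eta$. A round uses the rescaled function

$$f(y)=(\mu(a+dy)-cn)/d,$$

with responses rescaled in the same way. It runs $A$ with a fresh seed, and pauses for a test after every $b$th query of $A$ and after the $k$th.

In a test, compute the two Newton points of each query of $A$ in this round from its noisy response. Let $y_-$ be the largest of the lower Newton points and $y_+$ the smallest of the upper ones. Query both. If one of them, say $y$, gives a response of absolute value at most $3\gamma_2w$, the round ends and $(a,d)$ becomes $(a+dy,\,4wd/r)$. If no test passes, $(a,d)$ is unchanged.

When $d\le n^\eta$, or when the query allowance runs out, the search returns $\Pi(a)$.

There are $O(\log n)$ queries. So, except with probability $O(e^{-hn^{\eta/2}}\log n)$, no noise exceeds $n^{\eta/2}$ in absolute value. It therefore suffices to analyze the search with larger noises replaced by $0$. The rescaled noises are then at most $n^{-\eta/2}$, which is at most $\gamma_1w$ for large $n$.

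*Correctness.* A point that passes a test has $|f(y)|\le4\gamma_2w$, so it is within $4w/r$ of $z(f)$. Thus $|\xi_n-a|\le d$ always holds. In particular, in each round $f$ agrees on $[-1,1]$ with a member of $\mathcal F$.

*Detection.* Suppose some query of $A$ has $e_f(x_j)<w$. With exact responses, $y_-\le z(f)\le y_+$, and one of $y_\pm$ is within $w$ of $z(f)$. Noise moves each of $y_\pm$ by at most $w$. So one of them has a response of size at most $2\gamma_2w+\gamma_1w\le3\gamma_2w$, and the next test passes.

*Cost.* Let $T$ be computed from the queries that $A$ would make in this round if run to its end. Condition on the past and on the noise functions assigned to these queries. Stability then gives

$$ET\le G(\ell)+1+kC_An^{-\eta/2}\le G(\ell)+2.$$

The round uses at most $(T/b+1)(b+2)$ queries. It succeeds whenever $T<k$, which has probability at least $1-(G(\ell)+2)/\ell^2$. A success reduces $\log d$ by $\ell-\log(4/r)$. Hence, for $\ell$ large and conditionally on the past, a round has mean cost at most $(\kappa+2\delta)\ell$ and reduces $\log d$ by at least $(1-\delta)\ell$ on average. Both quantities are bounded by constants depending only on $\ell$.

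Ignore the allowance for now, and consider $R=\lceil\log n/((1-2\delta)\ell)\rceil$ rounds. Count any round after termination as having cost $0$ and reduction $\ell$. By Azuma's inequality, except with probability polynomially small in $n$, the total cost is at most $(\kappa+3\delta)\ell R$ and the total reduction is at least $\log n$. The latter forces termination, because $m_2\le n^\eta$. The former is at most $(\kappa+\eta)\log n$ if $\delta$ is small. Projection onto $J_n$ does not increase the distance to $\xi_n$. □

### 5.3 Proof of Theorem 4

The plan is to nest independent hard instances of the game at successive scales. We first record a source of stable rules.

Suppose a rule uses its $j$th response only through $\Phi_j(\text{response})+\zeta_j$. Here the $\zeta_j$ are independent $N(0,\varsigma^2)$ variables, and $\Phi_j$ is a $C$-Lipschitz map determined by what the rule has used so far. Changing the responses by at most $\delta$ gives relative entropy at most $kC^2\delta^2/(2\varsigma^2)$, by the chain rule. By Pinsker's inequality, the rule is stable. We call such rules *smoothed*.

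The next lemma is an instance of the principle of Yao (1977).

**Lemma 3** For each $\ell$ there is a probability measure $\nu$ on $\mathcal F$ such that $\int E_fT\,\nu(df)\ge G(\ell)$ for every stable rule.

*Proof.* Fix a stable rule and let $f_j\to f$ in $\mathcal F$. The laws of the queries converge in total variation. For fixed queries, $e_{f_j}(x)\to e_f(x)$ and the inequality defining $T$ is strict, so $\limsup_jT(f_j)\le T(f)$. By the reverse Fatou lemma, $f\mapsto E_fT$ is upper semicontinuous.

Thus $F(\nu,A)=\int E_fT\,d\nu$ is affine and upper semicontinuous in $\nu$, on the weakly compact set of probability measures on $\mathcal F$. A random choice between two stable rules is stable, and $F$ is affine under this mixing.

The minimax theorem of Fan (1953) states that $\max_\nu\inf_AF=\inf_A\max_\nu F$ whenever $F$ is upper semicontinuous and concave-like in a variable $\nu$ ranging over a compact Hausdorff space, and convex-like in $A$. The right side equals $G(\ell)$. □

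The following lemma moves the root of $f$ while changing $f$ only where $e_f$ is small.

**Lemma 4** For $f\in\mathcal G$ and $d>0$ there is a map $\Gamma_{f,d}:\mathcal G\to\mathcal G$ with these properties.

1. $(\Gamma_{f,d}\,g)(x)$ is the projection of $g(x)$ onto an interval that depends only on $f$, $d$ and $x$.
2. $(\Gamma_{f,d}\,g)(x)=f(x)$ whenever $e_f(x)\ge d$.
3. $z(\Gamma_{f,d}\,g)=z(g)$ whenever $|z(g)-z(f)|\le d$.

*Proof.* Write $z=z(f)$ and define

$$\overline f(x)=\max\{f(x),\min_i\gamma_i(x-z+d)\},\qquad\underline f(x)=\min\{f(x),\max_i\gamma_i(x-z-d)\}.$$

Put $\Gamma_{f,d}\,g=\min\{\overline f,\max\{\underline f,g\}\}$. The class $\mathcal G$ is closed under maxima and minima, and $\underline f\le f\le\overline f$. This gives property 1.

If $e_f(x)\ge d$, one Newton point of $x$ is at most $z-d$ and the other is at least $z+d$. Hence $f(x)\ge\min_i\gamma_i(x-z+d)$ and $f(x)\le\max_i\gamma_i(x-z-d)$. So $\underline f(x)=\overline f(x)=f(x)$, which gives property 2.

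The roots of $\overline f$ and $\underline f$ are $z-d$ and $z+d$. The root of $\Gamma_{f,d}\,g$ is therefore $\max\{z-d,\min\{z+d,z(g)\}\}$, which gives property 3. □

*Proof of Theorem 4.* Fix $\ell$ with

$$\frac{G(\ell)-2}{\ell+\log2}>\kappa-\eta, \tag{7}$$

and take $\nu$ from Lemma 3. Put $d_1=\eta n/4$ and $d_{i+1}=wd_i/2$. Let $L$ be the largest integer with $d_{L+1}\ge\log n$, so that $L\sim\log n/(\ell+\log2)$.

*Construction.* Let $\omega=(f^{(1)},\dots,f^{(L)})$ be i.i.d. with law $\nu$. Put $z_0=(m_2-\eta/2)n$ and $f_0(x)=cn(x-z_0)/z_0$. For $1\le i\le L$, define

$$f_i(x)=d_if^{(i)}\big((x-z_{i-1})/d_i\big),\qquad z_i=z(f_i).$$

All the $f_i$ lie in $\mathcal G$, and $|z_i-z_{i-1}|\le d_i$. For $0\le i\le L$, let

$$I_i=\{x:e_{f_i}(x)<2d_{i+1}\},\qquad K_i=I_0\cap\dots\cap I_i.$$

For $i\ge1$, the set $I_i$ is the rescaled copy of $\{e_{f^{(i)}}<w\}$. Now set

$$F_{L+1}(x)=\gamma_1(x-z_L-u),\qquad F_i=\Gamma_{f_i,2d_{i+1}}F_{i+1}\quad(i=L,\dots,0).$$

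Finally put $\mu_u=F_0+cn$, $z_*=z_L$ and $K=K_L$.

We have $|z_L+u-z_i|\le d_{i+1}+\dots+d_{L+1}\le2d_{i+1}$. By Lemma 4, every $F_i$ has root $z_L+u$, and this root is within $\eta n/2$ of $z_0$. The Newton points of $0$ for $f_0$ are $m_2n$ and $m_1n$, so $e_{f_0}(0)=2d_1$. Hence $F_0(0)=f_0(0)=-cn$. This proves (i).

If $x\notin K_i$, then $F_0(x)$ is determined by $f_0,\dots,f_i$. Together with property 1 of Lemma 4, this proves (ii).

*Time spent at each level.* Extend the procedure arbitrarily to infinitely many queries. Let $\tau_i$ be the index of the first query in $K_i$. Let $\mathcal H_i$ be generated by the seed, $f^{(1)},\dots,f^{(i)}$, $\tau_i$, and the responses before $\tau_i$. These $\sigma$-fields increase.

Responses before $\tau_{i-1}$ do not involve $f^{(i)}$. So, given $\mathcal H_{i-1}$ with $\tau_{i-1}<\infty$, the function $f^{(i)}$ has law $\nu$, the query $X_{\tau_{i-1}}$ is known, and the noises from time $\tau_{i-1}$ on are fresh.

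Given this information, define a rule for $f^{(i)}$ by continuing the procedure from time $\tau_{i-1}$, with $F_i$ replaced by $f_i$. When the procedure asks for $x$, put $y=(x-z_{i-1})/d_i$, and let the rule query the projection $\bar y$ of $y$ onto $[-1,1]$. From the response it computes

$$f_i(x)=d_i\big(f^{(i)}(\bar y)+\gamma_1(y-\bar y)\big).$$

It applies the known projections of levels $i-1,\dots,0$, adds $cn$ and the Gaussian noise, and passes the result to the procedure. This rule is smoothed, hence stable.

Let $T_i$ be the value of $T$ for this rule, and put $T_i=k$ if $\tau_{i-1}=\infty$. By Lemma 3,

$$E[T_i\mid\mathcal H_{i-1}]\ge G(\ell).$$

If $x\in I_i$, then $e_{f^{(i)}}(\bar y)<w$, because $\bar y$ lies between $y$ and $z(f^{(i)})$. So the first $T_i-1$ simulated queries lie outside $I_i$, where $F_i=f_i$. The simulated run therefore has the same first $T_i$ queries as the actual run from time $\tau_{i-1}$. It follows that $\tau_i\ge\tau_{i-1}+T_i-1$ and that $T_i$ is $\mathcal H_i$-measurable.

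Thus $\tau=\tau_L\ge\sum_{i=1}^L(T_i-1)$, with $1\le T_i\le k$. Azuma's inequality gives

$$P\big(\tau\le L(G(\ell)-2)\big)\le e^{-L/(2k^2)},$$

uniformly over procedures. With (7), this proves (iii). □

### 5.4 Proof of Theorem 2

*The left inequality.* We use two rules in which the next query is a Lipschitz function of the earlier queries and responses, uniformly in the seed. Add independent $N(0,\varsigma^2)$ variables to the responses of such a rule. The result is smoothed. As $\varsigma\to0$, its queries converge in probability to the original ones, uniformly over $\mathcal F$. Since $e_f(x)\le|x-z|$,

$$G(\ell)\le\sup_fE_fT',\qquad T'=k\wedge\min\{j:|x_j-z|<w/2\}, \tag{8}$$

where $T'$ refers to the original rule.

The first rule is the classical one (Gal and Miranker 1977). Let $a_-$ be the maximum of $-1$ and all lower Newton points so far. Let $a_+$ be the minimum of $1$ and all upper ones. Query the projection of $(a_-+a_+)/2$ onto $[-1,1]$.

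With exact responses, $z\in[a_-,a_+]$. Suppose this interval has half-length $d$ and the response is $y$. The new interval has length at most

$$\min(d,|y|/\gamma_1)-|y|/\gamma_2\le(1-r)d.$$

Hence $T'\le\ell/\log(2/(1-r))+O(1)$.

The second rule is that of Altschuler and Parrilo (2024). Let $x_1=0$, and let $x_{j+1}$ be the projection of $x_j-f(x_j)/\beta_j$ onto $[-1,1]$. The $\beta_j$ are i.i.d. with density $1/(\pi\sqrt{(\gamma_2-\beta)(\beta-\gamma_1)})$ on $(\gamma_1,\gamma_2)$. Their Lemma 2.2 states that, for every $g\in[\gamma_1,\gamma_2]$,

$$E\log|1-g/\beta_j|=-\Lambda,\qquad\Lambda=\log\frac{(1+\sqrt r)^2}{1-r}.$$

The second moments of these logarithms are bounded uniformly in $g$. We have $|x_{j+1}-z|\le|1-g_j/\beta_j|\,|x_j-z|$, where the chord slope $g_j\in[\gamma_1,\gamma_2]$ is determined before $\beta_j$ is drawn. Chebyshev's inequality for martingales gives $P(T'>j)\le C_\delta/j$ for $j\ge(1+\delta)\ell/\Lambda$ and large $\ell$. Summing up to $k=\ell^2$ gives $E_fT'\le(1+\delta)\ell/\Lambda+O(\log\ell)$. Both bounds on $\kappa$ now follow from (8).

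*The right inequality.* Fix $M\ge2$ and put

$$\rho=\frac{1-r}{1+r},\qquad Q=1+\frac{M-1}\rho,\qquad d_i=Q^{-i},\qquad g=\frac{2\gamma_1\gamma_2}{\gamma_1+\gamma_2}.$$

Let $z_0=0$. Let the ratios $(z_{i+1}-z_i)/d_{i+1}$ be independent and uniform on $\{-(M-1),-(M-3),\dots,M-1\}$. Put $I_i=(z_i-d_i,z_i+d_i)$. The $M$ possible intervals $I_{i+1}$ are disjoint, and they lie in $I_i$ because $Q\ge M$.

For $f_i(x)=g(x-z_i)$ we have $e_{f_i}(x)=\rho|x-z_i|$. Thus $I_i=\{e_{f_i}<\rho d_i\}$.

Let $L$ be the largest integer with $\rho d_L\ge\ell^3w$, so that $L\sim\ell/\log Q$. Take $u$ uniform on $[-\rho d_L,\rho d_L]$, and define

$$F_{L+1}(x)=g(x-z_L-u),\qquad F_i=\Gamma_{f_i,\rho d_i}F_{i+1}\quad(i=L,\dots,0).$$

Since $(M-1)d_{i+1}+\rho d_{i+1}=\rho d_i$, we have $|z_L+u-z_i|\le\rho d_i$ for each $i\le L$. So $F_0$ has root $z_L+u\in[-1,1]$. Run any rule on the member of $\mathcal F$ that agrees with $F_0$ on $[-1,1]$.

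Put $i_0=0$, and let $i_j$ be the least $i>i_{j-1}$ with $x_j\notin I_i$. If $i_j\le L$, the first $j$ responses are determined by the seed and $z_0,\dots,z_{i_j}$.

Condition on the seed and $z_0,\dots,z_{i_{j-1}}$, and suppose $i_{j-1}\le L$. Then $x_j$ is fixed, and $I_{i_{j-1}+a}$ is uniform over $M^a$ disjoint intervals. So $i_j-i_{j-1}>a$ has conditional probability at most $M^{-a}$. The increments are therefore dominated by independent geometric variables with mean $M/(M-1)$.

Take $j=\lfloor(1-\delta)L(M-1)/M\rfloor$. The law of large numbers gives $P(i_j\le L)\to1$ as $\ell\to\infty$, uniformly over rules. This event does not depend on $u$, and on it neither do the $2j$ Newton points of the first $j$ queries. The chance that one of them is within $w$ of $z_L+u$ is at most $2jw/(\rho d_L)\le2j/\ell^3\to0$.

Hence $P(T>j)\to1$ uniformly over rules, and $G(\ell)\ge(1-o(1))j$. Letting $\delta\to0$ gives $\kappa\ge(M-1)/(M\log Q)$. □

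### 5.5 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* All estimates are uniform over $q=x/n\in[m_1,m_2]$. Write $\theta=\theta(q)$, which lies in a compact subset of the interior of the domain of $\psi$.

By Assumption 3, $U_1$ has a bounded density $\chi$. Choose $a\in(1,2]$ with $\psi(a\theta_*)<\infty$. The tilted densities $\chi_q$ satisfy

$$\int\chi_q^a\le\|\chi\|_\infty^{a-1}e^{\psi(a\theta)-a\psi(\theta)}\le C.$$

By the Hausdorff-Young inequality, $\int|\varphi_q|^{a/(a-1)}\le C$.

The family $\{\chi_q\}$ is compact in $L^1$. The Riemann-Lebesgue lemma and continuity then give $\sup_q\sup_{|y|\ge\delta}|\varphi_q(y)|<1$ for each $\delta>0$. So $\int_{|y|\ge\delta}|\varphi_q|^n$ is exponentially small in $n$. Near $0$,

$$\log\varphi_q(y)=-\psi''(\theta)y^2/2+O(|y|^3).$$

Put $\mathcal E=e^{n\psi(\theta)-\theta x}$ and $A_n=(2\pi n\psi''(\theta))^{-1/2}$. Fourier inversion under the tilted law, followed by dominated convergence at scale $y\asymp n^{-1/2}$, gives

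$$-p_n'(x)=\frac{\mathcal E}{2\pi}\int\varphi_q(y)^n\,dy\sim\mathcal EA_n,\qquad p_n(x)=\frac{\mathcal E}{2\pi}\int\frac{\varphi_q(y)^n}{\theta+iy}\,dy\sim\frac{\mathcal EA_n}\theta.$$

This proves the first claim and the unbiasedness of Fourier sampling. Tilting is unbiased by change of measure, and its second moment is

$$\frac{\mathcal E^2}{2\pi}\int\frac{\varphi_q(y)^n}{2\theta+iy}\,dy\le\frac{C\mathcal E^2}{\sqrt n}.$$

The second moment of Fourier sampling is at most

$$\frac{\mathcal E^2}{4\pi\sqrt n}\int|\varphi_q(y)|^{2n}\,\frac{1+ny^2}{\theta^2+y^2}\,dy\le\frac{C\mathcal E^2}n.$$

Since $p_n(x)^2\asymp\mathcal E^2/n$, the lemma follows. □

*Proof of Lemma 2.* Let $W_j=X_j-\xi_n$ and $Z_j=Z_j(X_j)$. Write $\mu(X_j)-cn=g_jW_j$, where $g_j\in[\gamma_1,\gamma_2]$ is known before $Z_j$ is drawn. Because $\xi_n\in J_n$ and $a_j\le1/\gamma_2$,

$$|W_{j+1}|\le|(1-a_jg_j)W_j-a_jZ_j|,\qquad0\le1-a_jg_j\le1-a_j\gamma_1.$$

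Assumption 4 gives a constant $C_0$ with $Ee^{\lambda Z_j(x)}\le e^{C_0\lambda^2}$ for $|\lambda|\le h/2$. Conditioning on the past, we obtain

$$EW_{j+1}^2\le(1-a_j\gamma_1)^2EW_j^2+\sigma^2a_j^2, \tag{9}$$

and, if $|\lambda|a_j\le h/2$,

$$E\cosh(\lambda W_{j+1})\le e^{C_0\lambda^2a_j^2}\,E\cosh\big(\lambda(1-a_j\gamma_1)W_j\big). \tag{10}$$

Let $b_j=\prod_{i=j+1}^{s_0+s}(1-a_i\gamma_1)$ and $\alpha=1/(\gamma_2+\gamma_1s)$. The factor $1-a_i\gamma_1$ equals $1-r$ for $i\le s_0$, and equals $a_i/a_{i-1}$ for $i>s_0$. Hence $a_jb_j=\alpha(1-r)^{(s_0-j)_+}$. It follows that

$$\sum_ja_j^2b_j^2\le\alpha^2(s+1/r)=\frac\alpha{\gamma_1}\le\frac1{\gamma_1^2s},\qquad b_0|W_1|=\alpha\gamma_2(1-r)^{s_0}|W_1|\le\frac Bs.$$

Iterating (9) gives the first bound. For the second, iterate (10) with $\lambda=\sqrt s\,b_j$ at step $j$. This is allowed for large $s$, since $\sqrt s\,a_jb_j\le1/(\gamma_1\sqrt s)$. The result is

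$$E\cosh(\sqrt s\,W)\le e^{C_0/\gamma_1^2}\cosh(B/\sqrt s)\le Ce^B.\qquad\square$$
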